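# Every compact linear formulation of the spanning tree polytope has a vertex supporting a large biclique

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin's extension of the spanning tree polytope has polynomial size, but integer optimization over it is NP-hard. We prove that no small linear formulation has even a weak substitute for integrality. For every fixed $q$ there is $\varepsilon>0$ such that, for large $n$, every polytope with at most $\exp(n^\varepsilon)$ facets that projects onto the spanning tree polytope of $K_n$ has a vertex whose projection is at least $\varepsilon$ on all edges of a $K_{q,q}$. Nothing is assumed about symmetry or coefficients. Hence linear formulations whose projected vertices are half-integral, have bounded denominators, or have supports of bounded arboricity need $\exp(n^{\Omega(1)})$ inequalities. The proof finds a weak version of Martin's root-dependent variables in any small formulation, and shows that sparse vertices would allow it to be strengthened indefinitely.

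## 1 Problem and result

Let $P_n$ be the convex hull of the incidence vectors of the spanning trees of $K_n$. For every nonempty vertex set $S$, the subtour slack
$$\operatorname{sl}_S(x)=|S|-1-x(E(S))\tag{1}$$
is nonnegative on $P_n$. An *extension* of a polytope $P$ is a polytope $Q$ with an affine map $\pi$ such that $\pi(Q)=P$. The least number of facets of an extension is $\operatorname{xc}(P)$.

Martin's extension of $P_n$ has $O(n^3)$ facets and records an orientation of the tree for every root [3]. Kaibel asked how hard it is to optimize over its integral points [2], and the note [1] proves NP-hardness. This leaves open whether the poor behavior of the vertices comes from Martin's construction or from spanning trees themselves.

One could hope for a small extension whose vertices all project to trees. Pashkovich and Weltge asked whether every polytope has such an extension at polynomial cost [4]. Rounding algorithms need much less. Half-integrality is often enough, and the bounded-degree spanning tree algorithms of Goemans [5] and of Singh and Lau [6] start from vertices whose support has fewer than $2|S|$ edges inside every set $S$. Each of these properties excludes some fixed biclique from the support. We show that even this exclusion is impossible.

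**Theorem 1.** *For every integer $q\ge2$ there is $\varepsilon>0$ such that the following holds for all sufficiently large $n$. If $Q$ is an extension of $P_n$ with at most $\exp(n^\varepsilon)$ facets, then $Q$ has a vertex $y$ such that the edges $e$ with $\pi(y)_e\ge\varepsilon$ contain $K_{q,q}$. So does every polytope $R\subseteq Q$ with $\pi(R)=P_n$ and $\operatorname{xc}(R)\le\exp(n^\varepsilon)$.*

Corollaries 1 and 2 give the consequences for arboricity and denominators.

The proof uses the hubs, variable vertices and clause vertices of [1], with many hubs in place of two. In Martin's extension, the orientation from a clause vertex reveals the hub of its chosen variable. Section 4 shows that every small extension has affine functions carrying part of this information. Section 3 shows that, when the vertices contain no $K_{q,q}$, a bounded measure of that information can always be raised by a fixed amount. Section 2 supplies the tools.

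Throughout, $q$ is fixed, constants do not depend on $n$, and $o(1)$ refers to $n\to\infty$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. Density means uniform measure.

## 2 Random placements

A *template* is a $t$-partite $t$-uniform hypergraph, for a constant $t$, with all degrees between $1$ and $q$. We call its vertices *points* and its $k$ edges *atoms*. A *matching* is a set of pairwise disjoint atoms.

Let $\Omega=\Omega_1\times\dots\times\Omega_t$ be finite. A *placement* gives each point of part $i$ a value in $\Omega_i$, and hence gives each atom $e$ an element $\varphi(e)\in\Omega$. In the *uniform* placement the values are independent and uniform. A random placement is *$\Gamma$-spread* if every event determined by $j$ points is at most $\Gamma^j$ times as likely as under the uniform placement.

Fix a distribution $\omega$ on $\Omega$ and an integer $\ell\ge k^{12}$. An atom $e$ is *live* if $\omega(\varphi(e))\ge1/(2|\Omega|)$. On such elements, uniform measure is at most $2\omega$.

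Let $g$ be a symmetric function on $\Omega^\ell$. For a set $\sigma$ of atoms, let $G(\sigma)$ be the mean of $g$ when $|\sigma|$ arguments are the $\varphi(e)$, $e\in\sigma$, and the others are independent samples from $\omega$. For sets $I,\sigma$ having no atom in common with $\alpha$, put
$$\Delta_IG(\alpha)=\sum_{K\subseteq I}(-1)^{|I\setminus K|}G(\alpha\cup K),\quad\text{so that}\quad G(\alpha\cup\sigma)=\sum_{I\subseteq\sigma}\Delta_IG(\alpha).\tag{2}$$

**Lemma 1 (Decision trees).** *Let $k$ be large, and let $g>0$ satisfy $\max g\le\exp(k)\min g$.*

*(a) If $\varphi(\alpha)$ is fixed and the $\varphi(e)$, $e\in I$, are independent samples from $\omega$, then $\mathbb E|\Delta_IG(\alpha)|\le(8k^{-5})^{|I|}G(\alpha)$.*

*(b) Let $d\ge1$, and let the placement be $\Gamma$-spread for a constant $\Gamma$. With probability at least $1-\exp(-d)$ there is a decision tree of depth at most $d$, asking whether live atoms belong to a set $\sigma$, with the following property. If $\alpha$ is the set of atoms answered yes at a leaf, then*
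$$|\Delta_IG(\alpha)|\le k^{-3|I|}G(\alpha)\tag{3}$$
*for every set $I$ of unqueried live atoms such that $\alpha\cup I$ is a matching.*

*Proof.* (a) Scale so that $\max g=1$, and put $j=|I|\ge1$ and $\ell'=\ell-|\alpha|$. Draw $X^0,X^1$ independently from $\omega^{\ell'}$. For $\xi\in\{0,1\}^{\ell'}$ let
$$f(\xi)=g(\varphi(\alpha),X_1^{\xi_1},\dots,X_{\ell'}^{\xi_{\ell'}}).$$
Identify $I$ with $j$ coordinates. Given $X^1_I=\varphi(I)$, the Fourier coefficient $\hat f(I)$ has mean $\pm2^{-j}\Delta_IG(\alpha)$. Hypercontractivity [7, Chapter 9] gives
$$\Big(\sum_{|K|=j}\hat f(K)^2\Big)^{1/2}\le(k-1)^{j/2}\|f\|_{k/(k-1)}.$$
The last norm is at most $(\mathbb E_\xi f)^{1-1/k}$, since $0\le f\le1$. By symmetry and the inequalities of Cauchy–Schwarz and Jensen,
$$\mathbb E|\Delta_IG(\alpha)|\le2^j\binom{\ell'}j^{-1/2}k^{j/2}G(\alpha)^{1-1/k}.$$
Now use $\binom{\ell'}j\ge(k^{11}/2)^j$ and $G(\alpha)\ge\exp(-k)$.

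(b) At a node with yes-set $\alpha$, look for a set $I$ as in the statement that violates (3). If there is one, query all unqueried live atoms meeting an atom of $I$, and repeat. Such a step makes at most $tq|I|$ queries.

A branch deeper than $d$ yields violating sets $I_1,I_2,\dots$ of total size $j>d/(tq)$, with yes-sets $\alpha_1\subseteq\alpha_2\subseteq\cdots$. There are at most $(2k)^j2^{tqj}$ possible such sequences. In each, $I_i$ is a matching whose points avoid those of $\alpha_i,I_1,\dots,I_{i-1}$.

Fix a sequence and expose a uniform placement in the order $\alpha_1,I_1,\alpha_2,I_2,\dots$. By (a) and Markov's inequality, the conditional probability that $I_i$ is live and violates (3) is at most $(16k^{-2})^{|I_i|}$. The whole event involves at most $t^2qj$ points. For the spread placement, the failure probability is therefore at most $\sum_{j>d/(tq)}(O(1)/k)^j\le\exp(-d)$. ∎

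**Lemma 2 (Placement in a dense set).** *For constants $\gamma,\delta>0$ there is a constant $\Gamma$ with the following property. If $\mathcal D\subseteq\Omega$ has density at least $\gamma$, then some $\Gamma$-spread placement sends at most $\delta k$ atoms outside $\mathcal D$ in expectation.*

*Proof.* Put $a=tq$, $\mathcal D_t=\mathcal D$, $\gamma_t=\gamma$ and $\gamma_{i-1}=\gamma_i^a/2$, and let $\Gamma\ge1/\gamma_1$. Suppose $i\ge2$ and $\mathcal D_i\subseteq\Omega_1\times\dots\times\Omega_i$ has density at least $\gamma_i$. Sample $a$ independent uniform elements of $\Omega_i$. Let $\mathcal D_{i-1}$ consist of the $(i-1)$-tuples that every sample extends to a member of $\mathcal D_i$. By convexity its expected density is at least $2\gamma_{i-1}$.

Consider a point of part $i$, and give values to the points in earlier parts that share an atom with it. A value for the point is *admissible* if it extends into $\mathcal D_i$ each of its atoms whose first $i-1$ values lie in $\mathcal D_{i-1}$. The earlier values are *dangerous* if fewer than $|\Omega_i|/\Gamma$ values are admissible.

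A set of tuples with so few common extensions lies in $\mathcal D_{i-1}$ with probability at most $\Gamma^{-a}$. So fixed earlier values are dangerous with probability at most $\beta_0=2^q\Gamma^{-a}$. Let $\beta$ be the density of dangerous values, averaged over the points of part $i$. The density of $\mathcal D_{i-1}$ minus $\gamma_{i-1}\beta/\beta_0$ has expectation at least $\gamma_{i-1}$. We can thus fix the samples so that $\mathcal D_{i-1}$ has density at least $\gamma_{i-1}$ and $\beta\le\beta_0/\gamma_1$.

Place the parts in increasing order. Points of part 1 are uniform in $\mathcal D_1$. Each later point is uniform among its admissible values, or uniform in $\Omega_i$ if the earlier values are dangerous. Every value has conditional probability at most $\Gamma/|\Omega_i|$, so the placement is $\Gamma$-spread.

An atom misses $\mathcal D$ only if one of its points met danger. Danger depends on at most $a-1$ points, and each part has at most $k$ points. The expected number of atoms missing $\mathcal D$ is therefore at most $tqk\,2^q/(\Gamma\gamma_1)$. Take $\Gamma$ large. ∎

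**Lemma 3 (Local matchings).** *There are constants $t$ and $\mu>0$ such that, for every large $k_1$, there are a template with $k\le k_1$ atoms and an integer $d\le k/2$, both of order $k_1$, with these properties.*

*(a) The points of part 1 have degree one.*

*(b) Every set of more than $\mu k/4$ atoms contains $q$ atoms with a common point.*

*(c) Every set $J$ of at most $2d$ atoms carries a distribution on the matchings contained in $J$. These distributions are consistent under restriction, and the marginal probabilities $\mu_e$ of the atoms sum to $\mu k$.*

*Proof.* Fix a prime $p\ge8q^3$ and put $L=32pq^4$. Take $\nu=\lfloor k_1/(p^2L)\rfloor$ variables, let $M=L\nu$, and choose $2M$ independent uniform triples of distinct variables. For a small constant $c_1$, the probability that some $j\le c_1\nu$ triples cover fewer than $7j/4$ variables is at most
$$\sum_{2\le j\le c_1\nu}\binom{2M}j\binom\nu{\lfloor7j/4\rfloor}\Big(\frac{7j}{4\nu}\Big)^{3j}\le\sum_{2\le j\le c_1\nu}\big(O(L)(j/\nu)^{1/4}\big)^j<\frac12.$$
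A triple meets at most $18L$ others in expectation. By Markov's inequality, with probability above $1/2$ at least $M$ triples meet at most $100L$ others each. Fix an outcome with both properties and keep $M$ such triples. Any $j\le c_1\nu$ of them have at least $j/2$ variables that occur exactly once.

Require the variables of each triple to sum to an independent uniform element of $\mathbb F_p$. An atom is an equation together with one of its $p^2$ solutions. Thus $k=p^2M$, and we put $\mu=p^{-2}$.

Whenever $q$ atoms give $q$ different values to one variable, create a point lying in exactly these atoms. Each atom receives boundedly many points. So the points can be greedily divided into parts $2,\dots,t$, for a constant $t$, with no atom meeting a part twice. Adding points of degree one, including all of part 1, gives a template satisfying (a).

A set violating (b) gives each variable a list of fewer than $q$ values. For fixed lists, the equations independently contribute between $0$ and $q^2$ atoms that respect the lists, with mean at most $q^3/p\le1/8$. By Hoeffding's inequality the total exceeds $M/4$ with probability at most $\exp(-p\nu)$. There are at most $2^{p\nu}$ choices of lists, so some right-hand sides satisfy (b).

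For (c), let $Y$ be a set of at most $c_1\nu/4$ variables. Consider the linear combinations of at most $c_1\nu/2$ equations whose left sides involve only $Y$. They form a vector space: a sum of two uses $j\le c_1\nu$ equations, and the variables occurring once force $j\le2|Y|$. Only the zero combination has zero left side, so these combinations have a common solution in $\mathbb F_p^Y$.

The uniform distributions on these solution spaces are consistent under restriction of $Y$. Take $d=\lfloor c_1\nu/24\rfloor$, and select the atoms of $J$ that agree with a random solution on their variables. They form a matching. The marginals of the atoms of each equation sum to one. ∎

Define a linear functional $\widetilde{\mathbb E}$ on functions of a set $\sigma$ of atoms as follows. It assigns to the indicator $[I\subseteq\sigma]$ its probability from (c) when $|I|\le2d$, and zero otherwise. For $\alpha\subseteq J$ and $I\cap J=\emptyset$, inclusion–exclusion gives
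$$\big|\widetilde{\mathbb E}[\sigma\cap J=\alpha,\ I\subseteq\sigma]\big|\le2^{|J|}.\tag{4}$$
This value vanishes unless $\alpha\cup I$ is a matching. It is the probability from (c) when $|J|+|I|\le2d$.

## 3 Amplification

Let $U,W$ be finite sets. An *$r$-star* is an element $(u;w_1,\dots,w_r)$ of $U\times W^r$, with *center* $u$ and *leaves* $w_j$. A family of $N$-tuples of $r$-stars is *large* if its density in $(U\times W^r)^N$ is at least $\exp(-O(N))$ and none of its tuples repeats a center or a leaf. The *pairs* of a tuple are the $(w,u)$ with $w$ a leaf of the star centered at $u$.

**Lemma 4 (Amplification).** *There are $\kappa,c\in(0,1)$, depending only on $q$, such that for all constants $B\ge1$ and $r'$ there is a constant $r$ with the following property. Let $N\to\infty$, and let $R$ be a polytope with $\log\operatorname{xc}(R)=o(N^{1/36})$. Let $z_u$ and $s_{wu}$ be affine functions on $R$ with $0\le z_u\le B$ and $|s_{wu}|\le B$, and let $\bar z$ be the average of the $z_u$. Assume the following, for some $\eta=o(1)$.*

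*(i) No vertex of $R$ has $s_{wu}>c$ on a product of $q$ elements of $W$ and $q$ elements of $U$.*

*(ii) Every member of a large family of $N$-tuples of $r$-stars has a witness. This is a point of $R$ at which $z_u\le1$ and $s_{wu}\ge1$ for all pairs of the tuple, and*
$$\bar z\le\eta,\qquad\frac1{|U|}\sum_{u\in U}s_{wu}^-\le\eta\quad\text{for all }w\in W.\tag{5}$$

*Then, for some $N'=\Theta(N^{1/36})$, every member of a large family of $N'$-tuples of $r'$-stars has a point of $R$ at which $\bar z=o(1)$ and*
$$s_{wu}\ge z_u^{1-\kappa}+c\quad\text{for all pairs of the tuple.}\tag{6}$$
*Here $N'$ depends only on $N,q,B$. The bounds in the conclusion depend only on those in the hypotheses.*

*Proof.* Put $\ell=\lfloor N^{1/3}\rfloor$, and take the template of Lemma 3 for $k_1=\ell^{1/12}$. Let $\lambda=1/(2t)$. Choose $\kappa\in(0,1)$ with $(1-\lambda)^{1/\kappa}\le\mu/4$, and put $c=\mu(1-2^{-\kappa})/6$.

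Choose an integer $b\ge2q$ such that $r=(t-1)b$ is at least $2Br'/c$. The set of $r$-stars is $\Omega=U\times W^b\times\dots\times W^b$, with $t$ factors. A placement thus makes each atom a star with $r$ *slots* for leaves. Atoms with a common point share $b$ leaves.

*Step 1: independent stars.* Let $(X_1,\dots,X_N)$ be uniform among all tuples that have a witness. This sequence is exchangeable. So the numbers
$$\delta_i=\log|\Omega|-H(X_i\mid X_1,\dots,X_{i-1})$$
are nonnegative and nondecreasing, and their sum is $O(N)$. Hence $\delta_i=O(1)$ for $i\le N/2$, and some $i\le N/2-\ell$ has $\delta_{i+\ell}-\delta_{i+1}=O(\ell/N)$.

Condition on $X_1,\dots,X_i$, and let $\omega$ be the law of $X_{i+1}$. Its relative entropy from the uniform law has mean $\delta_{i+1}=O(1)$. The relative entropy of the law of $(X_{i+1},\dots,X_{i+\ell})$ from $\omega^\ell$ has mean
$$\sum_{j\le\ell}(\delta_{i+j}-\delta_{i+1})=O(\ell^2/N)=o(1).$$
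Fix a conditioning in which both are at most three times their means.

Subtuples inherit witnesses. By Pinsker's inequality, a sample from $\omega^\ell$ therefore has a witness with probability $1-o(1)$. The set $\mathcal D=\{a:\omega(a)\ge1/(2|\Omega|)\}$ has $\omega$-measure at least $1/2$. Since $\omega$ has bounded relative entropy, the density of $\mathcal D$ is bounded below by a constant. Lemma 2 gives a $\Gamma$-spread placement whose set $\Lambda$ of live atoms misses at most $ck$ atoms in expectation.

*Step 2: a point of $R$.* Fix an extension $\widehat R$ of $R$ with $m=\exp(o(k))$ facets, and scale each facet slack to have maximum 1. For $X\in\Omega^\ell$, let $y(X)\in\widehat R$ lift a witness of $X$, chosen without regard to the order of $X$. If $X$ has none, lift a fixed witness of another tuple. Regarding our affine functions as functions on $\widehat R$, we have (5) at every $y(X)$.

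Let $Y(\sigma)$ be formed from $y$ as $G(\sigma)$ is formed from $g$, and put
$$\tilde y=\widetilde{\mathbb E}\,Y(\sigma\cap\Lambda).$$
This is an affine combination of points of $\widehat R$.

For each facet, apply Lemma 1(b) to $g(X)=\operatorname{slack}(y(X))+\exp(-d)$, with $d$ from Lemma 3. All $m$ decision trees exist with probability $1-o(1)$. Consider a leaf with queried set $J$ and yes-set $\alpha$. By (2)–(4), its contribution to $\widetilde{\mathbb E}\,G(\sigma\cap\Lambda)$ is at least
$$G(\alpha)\Big(\widetilde{\mathbb E}[\sigma\cap J=\alpha]\Big(1-\sum_{j\ge1}k^{-2j}\Big)-2^d\sum_{j>d}k^{-2j}\Big)\ge-2^{d+1}k^{-2d}.$$
There are at most $2^d$ leaves, so every facet slack at $\tilde y$ is at least $-2\exp(-d)$.

Averaging maximizers of the slacks gives a point where all slacks are at least $1/m$. Mixing it into $\tilde y$ with weight $2m\exp(-d)=o(1)$ produces a point $\hat y\in\widehat R$. The values of $z_u$ and $s_{wu}$ at $\hat y$ and $\tilde y$ differ by $o(1)$.

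*Step 3: its values.* Fix an atom $e$ and one of its slots. Let $u$ be its center and $w$ the leaf in that slot. Let $F$ be $z_u$, $s_{wu}$ or $\bar z$, and put $g=F\circ y$. This function depends on the placement only through $\varphi(e)$. Let $J$ consist of the at most $tq$ atoms meeting $e$. By (2),
$$F(\tilde y)=\sum_{\alpha\subseteq J}\ \sum_{I\subseteq\Lambda\setminus J}\widetilde{\mathbb E}[\sigma\cap J=\alpha,\ I\subseteq\sigma]\ \Delta_IG(\alpha\cap\Lambda).$$
In a nonzero term, $I$ is a matching whose points avoid those of $\alpha\cup\{e\}$. For $I\ne\emptyset$, the spread property and Lemma 1(a), applied to $g+2B$, bound the expected absolute value of the term by $(O(1)k^{-5})^{|I|}$. These bounds sum to $O(k^{-4})$. The terms with $I=\emptyset$ average $G(\alpha\cap\Lambda)$ over a random matching $\alpha$ that contains $e$ with probability $\mu_e$.

Fix one of the boundedly many matchings $\beta\subseteq J$. If $e\in\beta$, a witness for a tuple containing $\varphi(\beta)$ has $z_u\le1$ and $s_{wu}\ge1$. The probability that $\beta$ is live and the tuple defining $G(\beta)$ has no witness is at most $(2\Gamma^t)^{|\beta|}\,o(1)$.

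If $e\notin\beta$, then under the uniform placement $u$ is independent of $\varphi(\beta)$ and $w$, by Lemma 3(a). So (5) and the spread property bound the means of $z_u$ and $s_{wu}^-$ by $O(\eta)$.

Consequently, up to errors of expected absolute value $o(1)$, uniformly in $e$,
$$z_u(\tilde y)\le\mu_e,\qquad s_{wu}(\tilde y)\ge\mu_e\,[e\in\Lambda],\qquad\bar z(\tilde y)=0.\tag{7}$$

*Step 4: decomposition into vertices.* Since $|U|,|W|\ge N$, the $O(k)$ centers and leaves assigned to the points are distinct with probability $1-o(1)$. Condition on this event and on the success of Step 2. Then choose a random vertex of $R$ whose mean is the image of $\hat y$.

At this vertex, let $z_e$ be the value of $z$ at the center of $e$. Let $S$ be the sum of $s_{wu}$ over all $rk$ slots. By (7),
$$\mathbb E\sum_ez_e\le(\mu+o(1))k,\qquad\mathbb E\,S/r\ge(\mu-c-o(1))k,\qquad\mathbb E\,\bar z=o(1).\tag{8}$$

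Put $f_e=z_e^{1-\kappa}$. Call $(s_{wu}-f_e)^+$ the *excess* of a slot of $e$, and let $D$ be the average excess. Consider a point $p$ of degree $q$. By (i), at least $b-q\ge\lambda r$ of its $b$ leaves have $s_{wu}\le c$ in one of the $q$ atoms through $p$. Different points account for different slots. Summing over the points of degree $q$, we obtain
$$S/r\le\sum_ef_e-\lambda\sum_p\min_{e\ni p}f_e+(c+D)k.\tag{9}$$

Let $k_0=\lfloor\mu k/4\rfloor$. Any set $Z$ of atoms contains all $q$ atoms through at least $|Z|-k_0$ points. Otherwise, deleting one atom for each such point would contradict Lemma 3(b). Apply this to $Z=\{e:f_e>a\}$ and integrate over $a\ge0$. It follows that $\sum_p\min_{e\ni p}f_e$ is at least the sum of all but the $k_0$ largest $f_e$. Hölder's inequality now bounds the first two terms on the right of (9) by
$$\big(k_0+(1-\lambda)^{1/\kappa}k\big)^\kappa\Big(\sum_ez_e\Big)^{1-\kappa}\le\Big(\frac{\mu k}2\Big)^\kappa\Big(\sum_ez_e\Big)^{1-\kappa}.$$
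By Jensen's inequality and (8),
$$\mathbb E\,D\ge\mu(1-2^{-\kappa})-2c-o(1)=4c-o(1).$$

*Step 5: the new family.* Every excess is at most $B$. So with probability at least $c/B$ we have $D\ge2c$ and $\bar z=o(1)$. Then a fraction at least $c/B$ of the slots have excess at least $c$. Hence at least $ck/(2B)$ atoms have at least $cr/(2B)\ge r'$ such slots each. These atoms contain a matching of size $N'=\lceil ck/(2Btq)\rceil$. Keeping $r'$ such slots in each of its atoms gives a tuple without repetitions that satisfies (6).

Let $\mathcal G$ be the family of all tuples obtainable in this way. There are $\exp(O(k))$ choices of a matching and slots. For each fixed choice, the uniform placement yields a uniform tuple. Our placement thus yields a member of $\mathcal G$ with probability at most $\Gamma^{tN'}$ times the density of $\mathcal G$. Some choice succeeds with probability bounded away from zero, so that density is at least $\exp(-O(N'))$. ∎

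## 4 Reduction

Take $\kappa,c$ from Lemma 4, and set
$$\zeta_0=(c/2)^{1/\kappa},\qquad T=\lceil2/(c\zeta_0)\rceil,\qquad\varepsilon=\min\{c\zeta_0,\ 36^{-T-1}/62\}.$$
It suffices to prove the assertion of Theorem 1 about $R$, since $R=Q$ is allowed. Suppose that it fails for infinitely many $n$. Put $m=\exp(n^\varepsilon)$ and $N=\lfloor n^{1/61}\rfloor$.

In $K_n$ take a vertex $\rho$ and disjoint sets of other vertices: hubs $H$, variable vertices $V$, clause vertices $W$, and a set $J_w$ for each $w\in W$. Their sizes are
$$|H|=N,\qquad|V|=N^4,\qquad|W|=N^3,\qquad|J_w|=N^{57}.$$
Call a tree *layered* if it consists of the following edges:

- an edge from $\rho$ to every hub and every unused vertex;
- one edge from each $v\in V$ to $H\cup\{\rho\}$;
- one edge from each $w\in W$ to $V\cup\{\rho\}$;
- all edges from $w$ to $J_w$, for each $w\in W$.

The layered trees span a face $F$ of $P_n$. It is obtained by fixing edges to $0$ or $1$ and making (1) vanish for $S=\{\rho\}\cup H\cup V$. For a point $y\in Q$ we write $x=\pi(y)$.

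**Lemma 5 (Path tests).** *The sets can be chosen so that there are $\tau=o(1)$ and nonnegative affine functions $A_{wvh},C_{wvh}$ on $Q\cap\pi^{-1}(F)$, for $(w,v,h)\in W\times V\times H$, satisfying*
$$\begin{gathered}x_{wv}+x_{vh}-1-2\tau\le A_{wvh}\le\min\{1+\tau,\ C_{wvh}+x_{vh}+3\tau\},\\ C_{wvh}\le2-x_{wv}-x_{vh}+\tau.\end{gathered}\tag{10}$$
*Moreover, for every $U\subseteq V$ with $|U|\ge N$,*
$$\sum_{v\in V}A_{wvh}=O(\sqrt N),\qquad\sum_{v\in U}\sum_{h\in H}C_{wvh}=O(\sqrt N\,|U|).\tag{11}$$

*Proof.* Let $y_i$ be the facet slacks of $Q$, scaled to have maximum 1. By Farkas' lemma, as in [8], we can write $\operatorname{sl}_S(x)=\sum_ia_i(S)y_i$ on $Q$, with $0\le a_i(S)\le n$.

Fix $\rho$ and $W$, and choose the other sets uniformly at random. Put $L=H\cup V$, $k=|L|$, $\ell=k^{12}$ and $d=\lfloor\sqrt N\rfloor$. Given $\Omega_w=L\cup J_w$, the set $L$ is a uniform $k$-subset of $\Omega_w$. Listed in random order, it is a 2-spread placement of $k$ one-point atoms. With $\omega$ uniform on $\Omega_w$, all atoms are live. Apply Lemma 1(b) to
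$$g_{wi}(X_1,\dots,X_\ell)=a_i(\{w,X_1,\dots,X_\ell\})+\exp(-k/2).$$
Since $|W|\,m\exp(-d)<1$, we can fix the sets so that the decision trees exist for all $w$ and $i$.

Fix $w$, and write $G_i(\sigma)$, $\sigma\subseteq L$, for the averages of $g_{wi}$. By (2) and (3), two values of $G_i$ at the same leaf have ratio at most $1+1/k$.

On $F$, adding vertices of $J_w$ to $\{w\}\cup\sigma$ does not change its slack, which lies in $[0,|\sigma|]$. The random arguments of $g_{wi}$ meet $L$ with probability at most $\ell k/|\Omega_w|$. Hence
$$\Big|\sum_iG_i(\sigma)y_i-\operatorname{sl}_{\{w\}\cup\sigma}(x)\Big|\le\tau:=\frac{\ell k^2}{N^{57}}+m\exp(-k/2)=o(1).\tag{12}$$
Define
$$A_{wvh}=\sum_i\big(G_i(h)-G_i(v,h)\big)^+y_i,\qquad C_{wvh}=\sum_i\big(G_i(v,h)-G_i(h)-G_i(v)\big)^+y_i.$$
The slacks of $\{w,h\}$, $\{w,v\}$ and $\{w,v,h\}$ are $1$, $1-x_{wv}$ and $2-x_{wv}-x_{vh}$. Now (10) follows from (12). For the comparison of $A$ with $C$, use $(a-b)^+\le(b-a-a')^++a-b+a'$, valid for $a'\ge0$.

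Fix $i$ and $h$. The decision tree queries at most $d$ vertices on input $\{h\}$. For every other $v$, the input $\{v,h\}$ reaches the same leaf. Thus $\sum_v(G_i(h)-G_i(v,h))^+\le(d+1)G_i(h)$, which gives the first bound in (11).

Call $(v,h)\in U\times H$ *exceptional* for $i$ if both vertices are queried on input $\{v,h\}$. Otherwise $\{v,h\}$ shares a leaf with $\{v\}$ or $\{h\}$, and the coefficient of $y_i$ in $C_{wvh}$ is at most $(G_i(v)+G_i(h))/k$. These terms contribute $O(|U|N/k)$ in total.

Exceptional pairs reach distinct leaves. Let $\sigma$ contain each vertex of $U\cup H$ independently with probability $1/(2d)$. It reaches each such leaf with probability at least $1/(8d^2)$. So $G_i(v,h)$ sums to at most $16d^2\,\mathbb E\,G_i(\sigma)$ over the exceptional pairs. By (12), these terms contribute at most $16d^2(\mathbb E|\sigma|+\tau)=O(\sqrt N\,|U|)$. ∎

For a map $\theta:V\to H$, let $R_\theta$ be the face of $R$ over the layered trees in which each $v$ is joined to $\rho$ or to $\theta(v)$. On $R_\theta$ put
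$$\begin{aligned}z_v&=x_{v\rho},&s_{wv}&=x_{wv}-A_{wv\theta(v)}-2\tau,\\z'_v&=x_{v\theta(v)}=1-z_v,\qquad&s'_{wv}&=x_{wv}-C_{wv\theta(v)}+\tau.\end{aligned}$$
These functions have absolute value at most 3. By Lemma 5, everywhere on $R_\theta$,
$$s'_{wv}-z'_v-6\tau\le s_{wv}\le\min\{x_{wv},z_v\},\qquad\frac1{|V|}\sum_vs_{wv}^-=o(1).\tag{13}$$

A large family of tuples of stars in $V\times W^r$ has *level* $\Phi$ if there is $\zeta\in(0,1]$ such that each of its tuples has a point of $R_\theta$ with $\bar z=o(1)$ and
$$z_v\le\zeta,\qquad s_{wv}\ge\Phi\zeta^{1-\kappa}\quad\text{for all pairs of the tuple.}$$
Since $s_{wv}\le z_v$, this forces
$$\Phi\le\zeta^\kappa\le1.\tag{14}$$

**Lemma 6 (Initial level).** *For every constant $r'$ there are a map $\theta$ and a large family of tuples of $\Theta(N^{1/36})$ $r'$-stars that has level $c/2$.*

*Proof.* Take $r$ from Lemma 4 with $B=3$. Fix in advance a lift in $R$ of every spanning tree. Choose $\theta$ uniformly at random. Independently choose a uniform set $U\subseteq V$ of size $N^3$, and then a uniform $N$-tuple of stars in $U\times W^r$ without repetitions.

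Form a layered tree as follows. Join $v$ to $\theta(v)$ if $v$ is a center or lies outside $U$. Join each leaf of a star to its center. Join the remaining vertices of $U$ and $W$ to $\rho$.

At the lift of this tree, $z'_v=1$ and $s'_{wv}\ge1$ for all pairs of the tuple, by (10). The average of $z'$ over $U$ is $N^{-2}$.

The tree, and hence its lift, does not depend on the hubs $\theta(v)$ of the non-centers in $U$. Condition on everything else. By (11), the sum of $C_{wv\theta(v)}$ over these $v$ has mean $O(|U|/\sqrt N)$. By Hoeffding's inequality it is $O(|U|/\sqrt N)$ for all $w$ simultaneously, with probability $1-o(1)$. The centers add at most $3N$. Since $(s'_{wv})^-\le C_{wv\theta(v)}$, the lift is then a witness for $(z',s')$ on $U$.

We can therefore fix $\theta$ so that, for at least half of the sets $U$, at least half of the tuples without repetitions have witnesses. These lie in the face of $R_\theta$ where $z_v=0$ outside $U$. Apply Lemma 4 to that face and to $(z',s')$. Hypothesis (i) holds because vertices of the face are vertices of $R$, and $s'_{wv}>c$ implies $x_{wv}\ge\varepsilon$.

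For all pairs of each resulting tuple we get $s'_{wv}\ge(z'_v)^{1-\kappa}+c\ge z'_v+c$. Hence $s_{wv}\ge c/2$ by (13). On this face also $\bar z\le|U|/|V|=o(1)$. These are the conditions for level $c/2$ with $\zeta=1$.

Finally take the union of the families over all such $U$. Choosing a uniform $U$ and then a uniform tuple without repetitions over $U$ gives a uniform such tuple over $V$. So the union is large. ∎

**Lemma 7 (Raising the level).** *For every constant $r'$ there is a constant $r$ with the following property. Suppose a large family of $N_1$-tuples of $r$-stars has level $\Phi\ge c/2$, and $n^\varepsilon=o(N_1^{1/36})$. Then a large family of tuples of $\Theta(N_1^{1/36})$ $r'$-stars has level $\Phi+1/T$, for the same $\theta$.*

*Proof.* Put $\psi=\Phi\zeta^{1-\kappa}$. By (14), both $\zeta$ and $\psi$ are at least $\zeta_0$. Apply Lemma 4 to $R_\theta$ and the functions $z_v/\zeta$ and $s_{wv}/\psi$, with $B=3/\zeta_0$. Hypothesis (i) holds because $s_{wv}/\psi>c$ implies $x_{wv}\ge c\zeta_0\ge\varepsilon$. Hypothesis (ii) follows from the definition of level and (13).

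For all pairs of each resulting tuple, (6) gives
$$s_{wv}\ge\Phi z_v^{1-\kappa}+c\psi\ge\Phi z_v^{1-\kappa}+2/T.$$
Here $z_v>0$. Round $z_v$ up to the nearest $\zeta'$ for which $\zeta'^{\,1-\kappa}$ is a multiple of $1/T$. As $\Phi\le1$ and $\zeta'\le1$, we have $s_{wv}\ge(\Phi+1/T)\zeta'^{\,1-\kappa}$.

Each tuple of length $N'$ has $\lceil N'/T\rceil$ stars with a common $\zeta'$. There are at most $T2^{N'}$ choices for this value and these positions. Keep the tuples with the most frequent choice and delete the other positions. The family remains large. ∎

Choose the star sizes backwards, ending with $r'=1$, so that Lemma 6 can be followed by $T$ applications of Lemma 7. Every application of Lemma 4 then starts from tuples of length $\Omega(N^{36^{-T}})$, and our choice of $\varepsilon$ gives $n^\varepsilon=o(N^{36^{-T-1}})$. All size hypotheses are therefore met. The last family has level $c/2+1$, contradicting (14). This proves Theorem 1.

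**Corollary 1.** *For every integer $j\ge1$ there is $\varepsilon>0$ such that, for large $n$, every extension of $P_n$ with at most $\exp(n^\varepsilon)$ facets has a vertex whose projection has a coordinate in $[\varepsilon,1/j)$ and a support that $j$ forests cannot cover.*

*Proof.* Take $q=2j$. The biclique has $q^2$ edges, and a forest contains at most $2q-1<q^2/j$ of them. By (1), the coordinates on the biclique also sum to at most $2q-1$. ∎

Thus extensions whose projected vertices have denominators at most $j$ need more than $\exp(n^\varepsilon)$ facets. By Cramer's rule, this includes polytopes given by integral data and an integral projection whose constraint matrix has all subdeterminants at most $j$ in absolute value. Since $\operatorname{xc}(P_n)=O(n^3)$, the special case $j=1$ gives a negative answer to the question in [4].

**Corollary 2.** *For every integer $j\ge1$ there is $\varepsilon>0$ such that the following holds for large $n$. If $Q$ is an extension of $P_n$ with at most $\exp(n^\varepsilon)$ facets, then $\operatorname{conv}\{y\in Q: j\,\pi(y)\text{ is integral}\}$ has extension complexity greater than $\exp(n^\varepsilon)$.*

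*Proof.* This set is the convex hull of finitely many fibers of $\pi$. It is therefore a polytope $R\subseteq Q$, and $\pi(R)=P_n$. None of its projected vertices has a coordinate in $(0,1/j)$. Apply Theorem 1 with $q=2j$, as above. ∎

The dense subgraph in Theorem 1 has fixed size. The theorem does not assert that the whole support has superlinearly many edges.

## 5 Attribution, verification and status

The question comes from Kaibel [2] and the note [1]. The layered trees adapt the construction of [1].

The closest earlier work is that of Pashkovich and Weltge [4]. They found polytopes whose minimum extensions must have a vertex that does not project to a vertex. Exponential lower bounds under other structural restrictions are known for simple extensions of $P_n$ [9] and for uncapacitated flow extensions of matching polytopes [10]. Pelleriti and Pokutta proved a near-cubic lower bound for unrestricted extensions of $P_n$ [11]. Like Lemma 5, their argument makes a random choice after fixing the factorization and controls the row factors by hypercontractivity. None of these results concerns the supports of projected vertices.

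Several tools are adaptations.

- Lemma 1 and the signed combination in Lemma 4 follow the junta method of Chan, Lee, Raghavendra and Steurer [12] and of Kothari, Meka and Raghavendra [13].
- Lemma 2 is a form of the dependent random choice argument of Conlon, Fox and Sudakov [14].
- Lemma 3 combines the locally consistent linear systems of Grigoriev [15] and Schoenebeck [16] with the conflict construction of [17].
- Step 1 of Lemma 4 is the standard removal of correlations by conditioning, as in [18].

What this paper adds is the path tests, the amplification lemma, and their combination.

The exponent $\varepsilon$ is very small and decreases with $q$. No claim is made about its best value or about semidefinite formulations.

**Preparation and review.** This paper was written by an AI system. The proofs use no computation, and they have not been machine-checked or refereed.

## References

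[1] Note on the NP-completeness of Kaibel's all-root spanning tree problem, manuscript, 2026.

[2] V. Kaibel, problem contribution, in *Combinatorial Optimization*, Oberwolfach Report 50/2018, 3014–3015.

[3] R. K. Martin, Using separation algorithms to generate mixed integer model reformulations, *Oper. Res. Lett.* 10 (1991).

[4] K. Pashkovich and S. Weltge, Hidden vertices in extensions of polytopes, arXiv:1404.2752.

[5] M. X. Goemans, Minimum bounded degree spanning trees, FOCS 2006.

[6] M. Singh and L. C. Lau, Approximating minimum bounded degree spanning trees to within one of optimal, STOC 2007.

[7] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[8] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43 (1991).

[9] V. Kaibel and M. Walter, Simple extensions of polytopes, arXiv:1311.3470.

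[10] S. Fiorini and K. Pashkovich, Uncapacitated flow-based extended formulations, arXiv:1306.3119.

[11] N. Pelleriti and S. Pokutta, A near-cubic lower bound on the extension complexity of the spanning tree polytope, arXiv:2612.14834.

[12] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, *J. ACM* 63 (2016).

[13] P. K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, STOC 2017.

[14] D. Conlon, J. Fox and B. Sudakov, Ramsey numbers of sparse hypergraphs, *Random Structures Algorithms* 35 (2009).

[15] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoret. Comput. Sci.* 259 (2001).

[16] G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, FOCS 2008.

[17] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, Interactive proofs and the hardness of approximating cliques, *J. ACM* 43 (1996).

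[18] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, SODA 2012.
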